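# Sharp Noise Floors and Dimension-Free Rates for AdaMeZO Without Assumptions on the Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order optimizers fine-tune large language models at the memory cost of inference. AdaMeZO (Cai et al., 2026) adds Adam-style updates to them by rebuilding both moments from the last $h$ gradient estimates. Its $O(1/\sqrt T)$ guarantee assumes that the preconditioner stays bounded and that the first moment tracks the true gradient, and its constants grow with the dimension. We remove both assumptions and replace the dimension by a curvature trace. A noise floor then appears, and we determine its worst-case order. If the noise covariance has trace $\sigma^2$ and top eigenvalue $\lambda$, the floor for the best squared gradient norm is
$$\Theta\Big(\lambda\big[(h\sigma^2/\lambda)^{1/(2h+1)}-1\big]\Big).$$
For the time-averaged squared gradient norm of a $\bar G$-Lipschitz loss with $\bar G\ge\sigma$, it is $\Theta(\bar G\sqrt{\lambda/h})$. The same update driven by backpropagated gradients can stall at order $\sigma^2/h$, which exceeds the first floor by a factor nearly linear in the dimension.

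## 1 Introduction

Memory often limits which language models can be fine-tuned. MeZO (Malladi et al., 2023) avoids backpropagation by measuring one random directional derivative per step. AdaMeZO (Cai et al., 2026) combines this estimator with Adam (Kingma & Ba, 2015). It stores only recent seeds and scalar measurements, and it uses a short horizon, $h=10$.

Theorem 4.7 of Cai et al. bounds the average squared gradient norm by $O(1/\sqrt T)+O(\mu^2)$, where $\mu$ is the perturbation scale. Two of its hypotheses concern the run of the optimizer: the preconditioner must lie in a fixed interval, and the first moment must be within $O(\eta)$ of the true gradient. The proof also involves the trace of the inverse preconditioner, which is proportional to the dimension $d$. The authors leave the bias of the truncated moments as an open direction.

**Table 1.** Guarantees for adaptive zeroth-order optimizers with one direction per step. $\Gamma$ is the curvature trace.

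| Result | Conditions beyond smoothness and bounded variance | Scales with | Noise floor |
|---|---|---|---|
| Shu et al. (2025) | bounded losses, $\beta_2\to1$ | $\mathrm{poly}(d)$ | vanishes as $\beta_2\to1$ |
| Dbouk et al. (2026) | bounded gradients, scalar second moment | $d$ | bound grows as $d\sigma^2$ |
| Cai et al. (2026) | two conditions on the moments | $d$ | excluded by assumption |
| Theorem 4.3 | $h\ge3$ | $\Gamma$ | matching upper and lower bounds |

We analyze the algorithm unchanged, with assumptions on the loss only. Our contributions are as follows.

1. We prove an $O(\sqrt{\Gamma/T})$ rate down to an explicit floor. The bounds hold for every learning rate and every momentum parameter, and they do not contain $d$.
2. We show that the floors have the right order in the noise parameters and the horizon. In particular, the floor-free conclusion of Cai et al. fails without their moment assumptions.
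3. We give a problem on which AdaMeZO's floor is smaller than that of its first-order counterpart by a factor $\Omega(d/\log(dh))$, once $h\ge\log d$.

## 2 Related Works

### 2.1 Zeroth-order Optimizers

For SGD-style updates, a curvature trace can replace $d$ (Malladi et al., 2023; Yue et al., 2023; Zhang et al., 2024). Peng et al. (2026) prove that the resulting noiseless query complexity is optimal.

The analyses of Adam-style zeroth-order methods by Chen et al. (2019) and Shu et al. (2025) depend on $d$. Ye & Luo (2026) obtain weak dimension dependence for a scalar normalization computed from many directions per step. Dbouk et al. (2026) observe that the zeroth-order second moment is nearly equal across coordinates and tracks the gradient norm. This is also the intuition behind our Lemma A.2, although with a short horizon the second moment does not concentrate.

### 2.2 First-order Optimizers

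Reddi et al. (2018) show that rare large gradients can drive Adam uphill, and our hard instances build on that mechanism. For fixed $\beta_2$, Zhang et al. (2022) prove convergence to a neighborhood, and Dereich et al. (2025) quantify the bias on strongly convex problems.

### 2.3 Bias from Normalization

Koloskova et al. (2023) determine the floor of clipped SGD in terms of the total variance. The idea that norm truncation has a bias controlled by the top covariance eigenvalue appears in Catoni & Giulini (2018), and for clipped SGD in Das et al. (2024) and Liu (2025). Those methods rescale the whole vector at a prescribed threshold. AdaMeZO divides each coordinate by a different random number, which is correlated with the numerator.

## 3 Methods

We first fix the algorithm, then explain why its analysis needs a different argument.

### 3.1 Preliminaries

**Definition 3.1 (SPSA; Spall, 1992).** At step $t$, independently draw a batch $\mathcal B_t$ from a fixed distribution and a direction $z_t\sim\mathcal N(0,I_d)$. The gradient estimate is $p_tz_t$, where
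$$p_t=\frac{\mathcal L(w_t+\mu z_t,\mathcal B_t)-\mathcal L(w_t-\mu z_t,\mathcal B_t)}{2\mu}.$$

Let $\beta_1\in[0,1]$, $\beta_2\in(0,1]$ and $\epsilon>0$. For $0\le i<h$, let $a_i\propto\beta_1^i$ and $b_i\propto\beta_2^i$, each normalized to sum to one. With coordinatewise operations, AdaMeZO is
$$w_{t+1}=w_t-\eta u_t,\qquad u_t=\frac{\sum_i a_i\,p_{t-i}z_{t-i}}{\sqrt{\epsilon+\sum_i b_i\,(p_{t-i}z_{t-i})^2}}.\tag{1}$$
This is the update of Cai et al. after rescaling $\eta$ and $\epsilon$. Their warm-up consists of MeZO steps that fill the window. We give these steps nonpositive indices, so $w_1$ is the point where the warm-up ends.

Put $\kappa=\beta_2^{h-1}$, which is about $0.39$ for the default parameters, and $b=b_{h-1}$. Then
$$\kappa/h\le b\le 1/h,\qquad b\le b_i\le b/\kappa.$$
Throughout, **$c$ and $C$ are positive constants depending only on $\kappa$**, and **$K$ denotes $Ch^n$ with an absolute exponent $n$**. Their values may change between occurrences.

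### 3.2 The Drift Assumption Already Implies Stationarity

Assumption 4.4 of Cai et al. requires the numerator $m_t$ of (1) to be within $O((1-\beta_1)L\eta)$ of the gradient. Let $g=\nabla\mathcal L(w_t,\mathcal B_t)$ and let $\mu\to0$. Since $\mathbb E_z\|\langle g,z\rangle z\|^2=(d+2)\|g\|^2$, the conditional variance of the newest term gives
$$\mathbb E\|m_t-\nabla\mathcal L(w_t)\|^2\ge(1-\beta_1)^2(d+1)\,\mathbb E\|g\|^2 .$$
For $\beta_1<1$, the assumption therefore forces $\mathbb E\|g\|^2=O(L^2\eta^2/d)$ at every step.

### 3.3 The Top Eigenvalue Controls the Bias

Every coordinate of $\langle g,z\rangle z$ has size about $\|g\|$. To first approximation, the denominator in (1) thus reweights a batch by one scalar, and the covariance of the noise with a scalar is controlled by $\lambda$.

Lemma A.2 proves this at a fixed iterate, including the differences between coordinates. The actual iterate moves within the window, so the scalars $p_t$ depend on earlier directions. Lemmas A.3 and A.4 handle this dependence through bounds that are uniform over all $h$ scalars.

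## 4 Theory

Write $\mathcal L(w)=\mathbb E\,\mathcal L(w,\mathcal B)$ and $\|x\|_H^2=x^\top Hx$.

**Assumption 4.1 (Smoothness).** The loss $\mathcal L$ is bounded below. There is a matrix $H\succeq0$ with $\Gamma=\operatorname{tr}H>0$ such that, for all $w,w',x,\mathcal B$,
$$|\langle\nabla\mathcal L(w,\mathcal B)-\nabla\mathcal L(w',\mathcal B),x\rangle|\le\|w-w'\|_H\|x\|_H .$$

Any $L$-smooth batch losses satisfy this inequality with $H=LI$. If $\|H\|\le L$ and $H$ has effective rank $r$, then $\Gamma\le Lr$.

**Assumption 4.2 (Bounded variance).** The batch gradient is unbiased. At every $w$, its covariance has trace at most $\sigma^2$ and operator norm at most $\lambda$, where $0<\lambda\le\sigma^2$.

The choice $\lambda=\sigma^2$ is always valid, so this is the usual variance assumption. Set
$$G_t=\|\nabla\mathcal L(w_t)\|,\qquad \Delta=\mathbb E\mathcal L(w_1)-\inf\mathcal L,\qquad \bar\sigma^2=\sigma^2+\epsilon,\qquad \rho=\bar\sigma^2/\lambda,$$
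$$\psi(G)=\frac{G^2}{\sqrt{G^2+\bar\sigma^2}},\qquad \mathsf F=\lambda\big[(\rho h)^{1/(2h+1)}-1\big].$$

**Theorem 4.3.** Let Assumptions 4.1 and 4.2 hold and let $h\ge3$. For all $\eta,\mu,\epsilon>0$ and $T\ge1$, the following bounds hold.

(a) *Time average:*
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\psi(G_t)\Big]\le\frac{C\Delta}{\eta T}+K\eta\Gamma+\frac{K\bar\sigma(\eta+\mu)^2\Gamma^2}{\epsilon}+C\sqrt{\frac\lambda h}.$$

(b) *Best iterate:*
$$\Big(\mathbb E\min_{t\le T}G_t\Big)^2\le C(\bar\sigma R+R^2)+C\,\mathsf F,$$
where
$$R=\frac{\Delta}{\eta T}+K\eta\Gamma+K\min\Big\{(\eta+\mu)\Gamma,\ \frac{\bar\sigma(\eta+\mu)^2\Gamma^2}{\epsilon}\Big\}.$$

The proof is in Appendix A. Substituting a learning rate and using $G^2\le(G+\bar\sigma)\psi(G)$ gives the following rates.

**Corollary 4.4.** Let $\eta=\sqrt{\Delta/(\Gamma T)}$. If $\|\nabla\mathcal L\|\le\bar G$, then
$$\mathbb E\Big[\frac1T\sum_{t=1}^TG_t^2\Big]\le(\bar G+\bar\sigma)\Big[K\sqrt{\frac{\Delta\Gamma}T}+\frac{K\bar\sigma}{\epsilon}\Big(\frac{\Delta\Gamma}T+\mu^2\Gamma^2\Big)+C\sqrt{\frac\lambda h}\Big].$$
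If $\mu\le\eta$, then without any gradient bound, and however small $\epsilon$ is,
$$\Big(\mathbb E\min_{t\le T}G_t\Big)^2\le K\bar\sigma\sqrt{\frac{\Delta\Gamma}T}+\frac{K\Delta\Gamma}T+C\,\mathsf F .$$

The first bound gives the $O(1/\sqrt T)+O(\mu^2)$ rate of Cai et al., with dimension-free constants, throughout the range $T\le h\Delta\Gamma/\lambda$. For fixed $h$, no noise and small $\epsilon$, the second bound reaches gradient norm $\nu$ in $O(\Delta\Gamma/\nu^2)$ queries. This is the order of the high-dimensional lower bound of Peng et al. (2026).

**Remark 4.5 (Short horizons).** The total variance enters $\mathsf F$ only through a $(2h+1)$-th root. For $h=10$ and $\rho\le10^{10}$, we have $\mathsf F<2.4\lambda$. For $h\ge\log\rho$, we have $\mathsf F\asymp\lambda\log(\rho h)/h$.

**Remark 4.6 (Batch size).** Suppose a batch averages $B$ independent examples with noise parameters $\sigma_1^2$ and $\lambda_1$. Take $\epsilon\le\sigma_1^2/B$, so that $\rho\le2\sigma_1^2/\lambda_1$. When $h\ge\log\rho$, gradient norm $\nu$ is attainable with $B=O(1+\lambda_1\log(\rho h)/(h\nu^2))$.

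## 5 Lower-Bound Results

Both floors in Theorem 4.3 are attained. The proofs are in Appendix B.

**Theorem 5.1.** Fix $h\ge3$, $\beta_1$, $\beta_2$, $L>0$ and $\sigma^2\ge\lambda>0$. There are problems satisfying Assumptions 4.1 and 4.2 with $\Gamma=L$ that have the following properties.

(a) For each $\bar G\ge\sigma$, there is a one-dimensional problem with $|\mathcal L'|\le\bar G$ on which
$$\liminf\ \mathbb E\Big[\frac1T\sum_{t=1}^TG_t^2\Big]\ge c\,\bar G\sqrt{\lambda/h}.$$
This holds for every initial point, every fixed $\epsilon\le c\lambda/h$, and every limit in which $\eta,\mu\to0$ and $\eta T\to\infty$.

(b) There is a convex problem in dimension $\lceil\sigma^2/\lambda\rceil+1$ such that, for all small enough $\epsilon$ and all $\eta,\mu>0$, some initial point gives
$$\Pr\Big(\inf_{t\ge1}G_t^2\ge c\,\mathsf F\Big)\ge\frac12 .$$
For each such $\epsilon$, one initial point works for all $\mu\le\eta\le1$.

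Part (a) includes the choice $\eta\asymp T^{-1/2}$. It also shows that the factor $\bar G$ in the floor of Corollary 4.4 is necessary.

**Proposition 5.2.** Replace $p_tz_t$ in (1) by $\nabla\mathcal L(w_t,\mathcal B_t)$. For every $d$, there is a convex problem satisfying Assumptions 4.1 and 4.2 with $\sigma^2=d\lambda$ and the following property. For all $\epsilon\le c\lambda/h$ and $\eta>0$, some initial point gives $\inf_tG_t^2\ge c\,d\lambda/h$ with probability at least $1/2$.

On the same problem, Theorem 4.3(b) bounds AdaMeZO's floor by $C\lambda\log(dh)/h$ when $h\ge\log d$, from every initial point.

## 6 Conclusion, Limitations and Future Works

AdaMeZO converges at a dimension-free rate to a neighborhood governed mainly by the top eigenvalue of the noise covariance. We have determined the worst-case size of that neighborhood for both the average and the best iterate.

The floors are sharp up to constants depending on $\beta_2^{h-1}$, so they are uniformly sharp when $h\log(1/\beta_2)=O(1)$, as in the default setting. Sharp bounds for much longer horizons remain open. We have not optimized the constants or the polynomial $K$ in the vanishing terms. Assumption 4.1 uses one global matrix for all batches, whereas the effective-rank condition of Cai et al. is local and concerns the mean loss. Finally, we have not measured $\lambda$ in language models.

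## Appendix A Detailed Convergence Analysis

### A.1 One Coordinate of SPSA

Let $Y_\alpha$ be the product of two standard normal variables with correlation $\alpha$. Given $g$, the $j$-th coordinate of $\langle g,z\rangle z$ has the law of $sY_{\alpha_j}$, where $s=\|g\|$ and $\alpha_j=g_j/s$. We take $\alpha_j=0$ if $s=0$.

Let $\Upsilon$ have density $x^{-1/2}$ on $[0,1/4]$, and put $\phi(y)=\mathbb Ee^{-y^2\Upsilon^2}$. Direct integration gives, for $y\ge0$,
$$\phi(y)\asymp(1+y)^{-1/2},\quad 1-\phi(y)\asymp\min\{1,y^2\},\quad \mathbb E\,\Upsilon e^{-y^2\Upsilon^2}\asymp(1+y)^{-3/2}.\tag{2}$$

**Lemma A.1 (Gaussian products).** For $|\alpha|\le1$ and $y\ge0$:

1. $e^{-3y^2}\le\mathbb Ee^{-y^2Y_\alpha^2}\le\phi(y)$.
2. $\mathbb E\,Y_\alpha e^{-y^2Y_\alpha^2}=\alpha\,\omega(\alpha,y)$, where $e^{-15y^2}\le\omega(\alpha,y)\le\min\{1,C(1+y)^{-3/2}\}$.
3. $|\omega(\alpha,y)-\omega(0,y)|\le C|\alpha|\min\{y^2,y^{-3/2}\}$.

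*Proof.* The first three moments of $Y_\alpha$ are $\alpha$, $1+2\alpha^2$ and $9\alpha+6\alpha^3$. Jensen's inequality gives the lower bound in item 1. If $|Y_\alpha|\le x$, one of the factors has absolute value at most $\sqrt x$. Hence $\Pr(|Y_\alpha|\le x)\le\min\{1,2\sqrt x\}=\Pr(\Upsilon\le x)$, which gives the upper bound. Using $xe^{-y^2x^2/2}\le1/y$, we also get
$$\mathbb E|Y_\alpha|e^{-y^2Y_\alpha^2}\le C(1+y)^{-3/2}.\tag{3}$$

Let $N,N'$ be independent standard normals and $Y=NN'$. For $|\alpha|<1$, the correlated pair has the following density relative to the law of $(N,N')$:
$$D_\alpha=(1-\alpha^2)^{-1/2}\exp\frac{2\alpha Y-\alpha^2(N^2+N'^2)}{2(1-\alpha^2)}.$$
Put $\varrho_\alpha=Y(D_\alpha-D_{-\alpha})/(2\alpha)\ge0$ and $\varrho_0=Y^2$. By the symmetry $N'\mapsto-N'$, the identity in item 2 holds with $\omega(\alpha,y)=\mathbb E\,\varrho_\alpha e^{-y^2Y^2}$. Moreover, $\mathbb E\varrho_\alpha=1$ and $\mathbb E\varrho_\alpha Y^2=9+6\alpha^2$. Jensen's inequality gives $e^{-15y^2}\le\omega\le1$, and this extends to $|\alpha|=1$ by continuity. Also $\omega(0,y)\le y^{-2}$.

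For $|\alpha|\ge1/2$, the remaining claims follow from these bounds and (3).

For $|\alpha|\le1/2$, we have $D_\alpha\le Ce^{(N^2+N'^2)/6}$. Differentiation in $\alpha$ introduces only polynomial factors, so $|\partial_\alpha^2D_\alpha|\le Ce^{(N^2+N'^2)/4}$. Since $\partial_\alpha D_\alpha|_{\alpha=0}=Y$, Taylor's theorem gives
$$|\varrho_\alpha-\varrho_0|\le C|\alpha||Y|e^{(N^2+N'^2)/4}.$$
Up to a constant, the exponential weight doubles the variances of $N$ and $N'$. Thus (3) yields $|\omega(\alpha,y)-\omega(0,y)|\le C|\alpha|(1+y)^{-3/2}$. Because $\mathbb E(\varrho_\alpha-\varrho_0)=0$, we may also replace $e^{-y^2Y^2}$ by $e^{-y^2Y^2}-1$ in this difference, which yields the bound $C|\alpha|y^2$. ∎

### A.2 The Update at a Fixed Iterate

We use $x^{-1/2}=\frac2{\sqrt\pi}\int_0^\infty e^{-\tau^2x}d\tau$, a classical device for self-normalized sums. Let $X_1,\dots,X_n\ge0$ be i.i.d., let $V=b\sum_lX_l^2$, and let $\tau_0\ge0$. With the convention $0/0=0$,
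$$\int_{\tau_0}^\infty\mathbb E\big[X_1e^{-\tau^2V}\big]d\tau\le\mathbb E\Big[\frac{X_1}{\sqrt V}e^{-\tau_0^2V}\Big]\le\frac{\mathbb Ee^{-\tau_0^2V}}{\sqrt{bn}}.\tag{4}$$
In the last step, exchangeability lets us replace $X_1$ by the average of the $X_l$, which is at most $\sqrt{V/(bn)}$.

**Lemma A.2 (Update expectation).** Fix $w$ and let $G=\|\nabla\mathcal L(w)\|$. Let $\bar u$ be the update (1) with each $p_{t-i}$ replaced by $\langle\nabla\mathcal L(w,\mathcal B_{t-i}),z_{t-i}\rangle$. There is $c_0\in(0,1/4]$, depending only on $\kappa$, such that
$$\mathbb E\langle\nabla\mathcal L(w),\bar u\rangle\ge c\,\psi(G)-CGP^h,\qquad P=P(G):=(1+c_0G^2/\lambda)^{-1}.$$

*Proof.* Assume $G>0$. Write $\nabla=\nabla\mathcal L(w)$. Let $g=\nabla+\xi$ be a batch gradient, $s=\|g\|$ and $x=\langle g,z\rangle z$. Define
$$\ell(\tau)=\mathbb Ee^{-\tau^2bs^2},\qquad \bar\ell(\tau)=\mathbb E\phi(\tau\sqrt b\,s)=\mathbb E\,\ell(\tau\Upsilon).$$
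By independence and Fubini's theorem,
$$\mathbb E\langle\nabla,\bar u\rangle=\frac2{\sqrt\pi}\sum_ia_i\int_0^\infty e^{-\tau^2\epsilon}J_i(\tau)\,d\tau,\qquad J_i=\sum_j\nabla_j\,n_j\,\Pi_j,$$
where
$$n_j=\mathbb E\,x_je^{-\tau^2b_ix_j^2},\qquad \Pi_j=\prod_{l\ne i}\mathbb Ee^{-\tau^2b_lx_j^2}.$$
We bound the integral for each fixed $i$. Put $y=\tau\sqrt{b_i}\,s$, $\omega_j=\omega(\alpha_j,y)$, $\omega_0=\omega(0,y)$ and $A=\sqrt{15/\kappa}$. Lemma A.1 gives
$$n_j=\mathbb E\,g_j\omega_j,\qquad \mathbb E\omega_j\ge\ell(A\tau),\qquad \ell(A\tau)^{h-1}\le\Pi_j\le\bar\ell(\tau)^{h-1}.$$

*Step 1: the bias.* Write $n_j=\nabla_j\mathbb E\omega_j+\mathbb E\xi_j\omega_j$. Assumption 4.2 and Cauchy–Schwarz give
$$\|\mathbb E\,\xi\omega_0\|^2\le\lambda\operatorname{Var}\omega_0\le\lambda\min\{\mathbb E\omega_0^2,\ \mathbb E(1-\omega_0)^2\}.$$
Since $\sum_j\alpha_j^2\le1$, item 3 of Lemma A.1 gives
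$$\sum_j\big(\mathbb E\,\xi_j(\omega_j-\omega_0)\big)^2\le\lambda\,\mathbb E\sum_j(\omega_j-\omega_0)^2\le C\lambda\,\mathbb E\min\{y^4,y^{-3}\}.$$
By (2) and item 2, both right-hand sides are at most $C\lambda\min\{\bar\ell,1-\bar\ell\}\le2C\lambda\bar\ell(1-\bar\ell)$. Hence, for a constant $C_1$ that does not depend on $c_0$,
$$J_i(\tau)\ge G^2\ell(A\tau)^h-C_1G\,\bar\ell(\tau)^h\sqrt{\lambda\,\frac{1-\bar\ell(\tau)}{\bar\ell(\tau)}}.\tag{5}$$

*Step 2: small $\tau$.* Let $\tau_*=\inf\{\tau:\bar\ell(\tau)\le P\}\in(0,\infty]$ and
$$W=\int_0^{\tau_*}e^{-\tau^2\epsilon}\ell(\tau)^h\,d\tau.$$
For $\tau<\tau_*$, the square root in (5) is at most $\sqrt{c_0}\,G$. Since $A\ge1$, a change of variables gives $\int_0^{\tau_*}e^{-\tau^2\epsilon}\ell(A\tau)^hd\tau\ge W/A$. Since $\Upsilon\le1$, it also gives $\int_0^{\tau_*}e^{-\tau^2\epsilon}\ell(\Upsilon\tau)^hd\tau\le W/\Upsilon$. Minkowski's integral inequality and $h\ge3$ now imply
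$$\int_0^{\tau_*}e^{-\tau^2\epsilon}\bar\ell(\tau)^hd\tau\le(\mathbb E\Upsilon^{-1/h})^hW\le(\mathbb E\Upsilon^{-1/3})^3W=108\,W.$$
Choose $c_0\le1/4$ with $108C_1\sqrt{c_0}\le1/(2A)$. Then the range $[0,\tau_*]$ contributes at least $G^2W/(2A)$.

*Step 3: large $\tau$.* Suppose $\tau_*<\infty$, so that $\bar\ell(\tau_*)=P$ by continuity. Let $X=s\Upsilon$ with $\Upsilon$ independent of $s$. By Lemma A.1 and (2),
$$\|(n_j)_j\|\le C\,\mathbb E\,s(1+y)^{-3/2}\le C\,\mathbb E\,Xe^{-\tau^2bX^2}.$$
Also $\bar\ell(\tau)=\mathbb Ee^{-\tau^2bX^2}$. Applying (4) with $n=h$ gives $\int_{\tau_*}^\infty|J_i|\,d\tau\le CGP^h$.

*Step 4: the size of $W$.* Put $S^2=G^2+\bar\sigma^2$. Jensen's inequality gives $e^{-\tau^2\epsilon}\ell(\tau)^h\ge e^{-\tau^2S^2}$. If $\tau_*\ge1/S$, then $G^2W\ge\psi(G)/e$. Otherwise $P^h\ge\ell(\tau_*)^h\ge1/e$, so $\psi(G)\le G\le eGP^h$. In both cases $G^2W\ge\psi(G)/e-GP^h$, and Steps 2 and 3 complete the proof. ∎

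### A.3 Bounds Uniform in the Measurements

For $p,\zeta\in\mathbb R^h$, let
$$f_p(\zeta)=\frac{\sum_ia_ip_i\zeta_i}{\sqrt{\epsilon+\sum_ib_ip_i^2\zeta_i^2}}.$$
The vectors $Z_j=(z_{t,j},\dots,z_{t-h+1,j})$, $j\le d$, are i.i.d. standard normal. With $U_t(p)=(f_p(Z_j))_{j\le d}$, we have $u_t=U_t(p_t,\dots,p_{t-h+1})$. For a set $I$ of three window indices, define
$$\pi_I(p,p')=\prod_{i\in I}\min\Big\{1,\frac{\|p-p'\|_\infty}{\max\{\sqrt\epsilon,|p_i|\}}\Big\}^{1/3}.$$

We use two published results.

**Fact 1** (Goldberg & Jerrum, 1995, Theorem 2.2). Suppose membership in a class of sets with $k$ real parameters is given by a Boolean formula in $s$ polynomial inequalities of degree at most $D$. Then its VC dimension is at most $2k\log_2(8eDs)$.

**Fact 2.** Let a pointwise separable class of functions have VC-subgraph dimension at most $V\ge1$ and envelope $F$. For fixed points $\zeta_j$, a unit vector $\theta$, independent uniform signs $\varsigma_j$ and $q\ge1$,
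$$\Big\|\sup_f\Big|\sum_j\varsigma_j\theta_jf(\zeta_j)\Big|\Big\|_{L^q}\le C_q\sqrt V\Big(\sum_j\theta_j^2F(\zeta_j)^2\Big)^{1/2}.$$
This is Dudley's entropy bound combined with the VC covering bound for the measure $\sum_j\theta_j^2\delta_{\zeta_j}$ (van der Vaart & Wellner, 1996, Corollary 2.2.5 and Theorem 2.6.7).

**Lemma A.3 (Uniform bounds).** Let $Q_t=\sup_p\|U_t(p)\|_H$. For a fixed unit vector $\theta$, let
$$\Lambda_I=\sup_{p\ne p'}\frac{|\langle\theta,U_t(p)-U_t(p')\rangle|}{\pi_I(p,p')}.$$
Then $\|Q_t\|_{L^{16}}\le K\sqrt\Gamma$ and $\|\Lambda_I\|_{L^2}\le K$.

*Proof.* Consider the functions $\vartheta(f_p-f_{p'})$, with parameters $(\vartheta,p,p')\in\mathbb R^{2h+1}$. Eliminating the two square roots describes their subgraphs by an absolute number of polynomial inequalities of absolute degree. By Fact 1, the VC-subgraph dimension is $O(h)$.

These functions are odd in $\zeta$, and $(Z_j)$ has the same law as $(\varsigma_jZ_j)$. We may therefore insert random signs and apply Fact 2, conditionally on $(Z_j)$, to any subclass.

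The subclass $\{f_p\}$ has envelope $b^{-1/2}$, so $\|\sup_p|\langle\theta,U_t(p)\rangle|\|_{L^{16}}\le K$. Write $H=\sum_k\lambda_k\theta^{(k)}\theta^{(k)\top}$ in an orthonormal eigenbasis. Then $Q_t^2\le\sum_k\lambda_k\sup_p\langle\theta^{(k)},U_t(p)\rangle^2$, and the triangle inequality in $L^8$ proves the first claim.

For the second claim, put $v=(\sqrt\epsilon,(\sqrt{b_i}\,p_i\zeta_i)_i)$ and define $v'$ likewise from $p'$. The value $f_p(\zeta)$ is a linear functional of $v/\|v\|$ with norm at most $b^{-1/2}$. Therefore
$$|f_p(\zeta)-f_{p'}(\zeta)|\le2b^{-1/2}\min\{1,\|v-v'\|/\|v\|\}.$$
Here $\|v-v'\|\le\|p-p'\|_\infty\|\zeta\|$, and for every $i$,
$$\|v\|\ge\sqrt b\,\min\{1,|\zeta_i|\}\max\{\sqrt\epsilon,|p_i|\}.$$
The geometric mean of the resulting bounds over $i\in I$ is at most $\pi_I(p,p')F_I(\zeta)$, where
$$F_I(\zeta)=\frac2b(1+\|\zeta\|)\prod_{i\in I}\min\{1,|\zeta_i|\}^{-1/3}.$$
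Since $|x|^{-2/3}$ is integrable at zero, $\mathbb EF_I(Z_1)^2\le K$. Apply Fact 2 to the subclass $\{(f_p-f_{p'})/\pi_I(p,p')\}$. ∎

### A.4 Movement Within the Horizon

For $t\ge h$, put $k=t-h+1$. Let $\mathbb E_k$ denote expectation given all draws before step $k$, which determine $w_k$. Let $\bar u_t$ be the update of Lemma A.2 at $w=w_k$.

**Lemma A.4 (Freezing the iterate).** There is a variable $\delta_k>0$, determined before step $k$, with $\|\delta_k\|_{L^8}\le K(\eta+\mu)\Gamma$ and the following property. For every unit vector $\theta$ determined before step $k$,
$$\mathbb E_k|\langle\theta,u_t-\bar u_t\rangle|\le\frac{K\delta_k}{\sqrt{G_k^2+\epsilon}}+K\min\Big\{1,\frac{\delta_k}{\sqrt\epsilon}\Big\}P(G_k)^h .$$

*Proof.* Let $g^{(i)}=\nabla\mathcal L(w_k,\mathcal B_{t-i})$, $s_i=\|g^{(i)}\|$ and $\bar p_i=\langle g^{(i)},z_{t-i}\rangle$. The measurement $p_{t-i}$ is the average directional derivative over the segment joining $w_{t-i}\pm\mu z_{t-i}$. By Assumption 4.1,
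$$\max_i|p_{t-i}-\bar p_i|\le\delta:=\max_i\Big(\eta\sum_{l=k}^{t-1}Q_l+\mu\|z_{t-i}\|_H\Big)\|z_{t-i}\|_H.$$
The variable $\delta$ depends only on the Gaussian directions. Define $\delta_k=(\mathbb E_k\delta^8)^{1/8}$. Lemma A.3 and Cauchy–Schwarz give the stated moment bound.

Condition also on the $h$ batches in the window, and let $I$ index the three largest $s_i$. The window's directions remain independent standard normal vectors. Thus $\bar p_i=s_iN_i$ with independent standard normals $N_i$. Writing $p$ for the actual measurements, we have
$$\pi_I(\bar p,p)\le\Xi\,\Big(1+\frac\delta{\delta_k}\Big)\prod_{i\in I}\min\{1,|N_i|\}^{-1/3},\qquad \Xi:=\prod_{i\in I}\min\Big\{1,\frac{\delta_k}{\max\{\sqrt\epsilon,s_i\}}\Big\}^{1/3}.$$
Apply Hölder's inequality to $\Lambda_I$, $1+\delta/\delta_k$ and the product involving the $N_i$, with exponents $2$, $8$ and $8/3$. The last norm is finite because $8/9<1$. Averaging over the batches gives
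$$\mathbb E_k|\langle\theta,u_t-\bar u_t\rangle|\le K\,\mathbb E_k\Xi .$$

Write $G=G_k$ and $P=P(G)$, and set
$$\gamma_1=\min\{1,\delta_k/\sqrt\epsilon\},\qquad \gamma_2=\min\{1,\delta_k/\max\{\sqrt\epsilon,G/2\}\}.$$
Let $N$ count the indices with $s_i\ge G/2$. Then $\Xi\le\gamma_1(\gamma_2/\gamma_1)^{\min\{N,3\}/3}$. Cantelli's inequality along the gradient direction gives
$$\Pr{}_k(s_i<G/2)\le\frac{\lambda}{\lambda+G^2/4}\le P.$$
Hence $\Pr_k(N=n)\le h^nP^{h-n}$. For $n\le2$, the condition $h\ge3$ and the weighted AM–GM inequality give
$$P^{h-n}(\gamma_2/\gamma_1)^{n/3}\le(P^h)^{1-n/3}(\gamma_2/\gamma_1)^{n/3}\le P^h+\gamma_2/\gamma_1 .$$
Therefore $\mathbb E_k\Xi\le Ch^2(\gamma_2+\gamma_1P^h)$, and $\gamma_2\le C\delta_k/\sqrt{G^2+\epsilon}$. ∎

### A.5 Proof of Theorem 4.3

Keep $t=k+h-1$, and write $G=G_k$, $P=P(G_k)$ and $D_k=\mathbb E_k\langle\nabla\mathcal L(w_k),u_t\rangle$.

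*Drift.* Lemmas A.2 and A.4 give
$$D_k\ge c\,\psi(G)-KGP^h-K\delta_k.\tag{6}$$
We also need a version with a constant in front of $GP^h$. Bernoulli's inequality gives
$$GP^h\le\frac G{1+c_0hG^2/\lambda}\le C\sqrt{\lambda/h}\le C\bar\sigma.\tag{7}$$
Since $\sqrt{x+\sigma^2}/x$ decreases in $x$, we have $G^2/(G^2+\epsilon)\le\psi(G)\bar\sigma/\epsilon$. By Young's inequality, $G$ times the first error in Lemma A.4 is at most $\frac c2\psi(G)+K\bar\sigma\delta_k^2/\epsilon$. For the second error, use $K\delta_k/\sqrt\epsilon\le1+K^2\delta_k^2/\epsilon$ and (7). This yields
$$D_k\ge c\,\psi(G)-CGP^h-K\bar\sigma\delta_k^2/\epsilon.\tag{8}$$

*Descent.* The mean loss inherits Assumption 4.1, so
$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\eta\langle\nabla\mathcal L(w_k),u_t\rangle+\eta^2Q_t\sum_{l=k}^tQ_l .$$
Smoothness and $\mathcal L(w-x)\ge\inf\mathcal L$ imply $\mathcal L(w+x)-\inf\mathcal L\le2(\mathcal L(w)-\inf\mathcal L)+\|x\|_H^2$. Hence $\mathbb E\mathcal L(w_h)-\inf\mathcal L\le2\Delta+K\eta^2\Gamma$.

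Let $\chi_k\in\{0,1\}$ be nonincreasing in $k$ and determined before step $k$. Multiply the descent inequality by $\chi_k$ and sum. The losses telescope, and Lemma A.3 gives
$$\frac1T\sum_{k=1}^T\mathbb E[\chi_kD_k]\le\frac{2\Delta}{\eta T}+K\eta\Gamma.\tag{9}$$

*Part (a).* Take $\chi_k=1$ and combine (7), (8) and (9).

*Part (b).* Put $y=\mathsf F/\lambda$ and $z=y/(1+y)$. Then $(1+y)^{2h+1}=\rho h$ and
$$z\ge1-h^{-1/(2h+1)}\ge\frac{\log h}{6h}\ge\frac1{6h}.$$
Let $A_0\ge1$ and suppose that $x=G^2/\lambda\ge A_0y/c_0$. Then
$$1+\frac\rho x\le1+\frac{(1+y)^{2h}}{hz}\le7(1+y)^{2h},\qquad \frac{1+c_0x}{1+y}\ge1+(A_0-1)z\ge A_0^z .$$
Consequently,
$$\frac{GP^h}{\psi(G)}=\frac{\sqrt{1+\rho/x}}{(1+c_0x)^h}\le\sqrt7\,A_0^{-hz}\le\sqrt7\,h^{-(\log A_0)/6}.$$
Since $K=Ch^n$ and $h\ge3$, we can choose $A_0$, depending only on $\kappa$, so that the $GP^h$ terms in (6) and (8) are at most $\frac c2\psi(G)$ whenever $G\ge G_*:=\sqrt{A_0\mathsf F/c_0}$.

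Apply (9) with $\chi_k=\mathbf 1\{\min_{1\le l\le k}G_l>G_*\}$, once with (6) and once with (8). Writing $G_{\min}=\min_{t\le T}G_t$ and using that $\psi$ is increasing, we obtain
$$\mathbb E\big[\psi(G_{\min})\mathbf 1\{G_{\min}>G_*\}\big]\le CR .$$
Finally, $G^2\le(G+\bar\sigma)\psi(G)$ implies $G\le\psi(G)+\sqrt{\bar\sigma\psi(G)}$. By Jensen's inequality, $\mathbb EG_{\min}\le G_*+CR+\sqrt{C\bar\sigma R}$. Squaring proves (b). ∎

## Appendix B Proofs of the Lower Bounds

We use two facts about the frozen update $\bar u$. First, Jensen's inequality for the weights $a_i$ and exchangeability of the $h$ estimates give
$$\mathbb E\bar u_j^2\le\frac1{bh}\le\frac1\kappa.\tag{10}$$
Second, suppose every batch gradient in the window equals $-s\mathbf e_1$ with $s\ge\sqrt\epsilon$. With independent standard normals $N_i$, the conditional mean of $\bar u_1$ is at most
$$-\sum_ia_i\,\mathbb E\frac{N_i^2}{\sqrt{1+\sum_lb_lN_l^4}}\le-\frac14.\tag{11}$$
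This is Jensen's inequality under the probability weight $N_i^2$, using $\mathbb EN_i^2N_l^4\le15$.

### B.1 Proof of Theorem 5.1(a)

Let $q=\kappa/(256h)$, $\gamma=\sqrt{\lambda q}/2$ and $\epsilon\le\gamma^2$. Let $\xi=-2\gamma$ with probability $1-q$, and $\xi=2\gamma(1-q)/q$ otherwise. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\lambda$.

A periodic step function with values $\gamma$ and $-\bar G$ and mean zero has mean square $\gamma\bar G$. Mollifying, dilating and integrating it gives a smooth periodic $f$ with $-\bar G\le f'\le\gamma$ and $|f''|\le L$, for which the mean $M$ of $f'^2$ over a period is at least $\gamma\bar G/2$. Take $\mathcal L(w,\xi)=f(w)+\xi w$.

At any $w$, with probability at least $1-hq$ all $h$ frozen gradients equal $f'(w)-2\gamma\le-\gamma$. By (10), (11) and Cauchy–Schwarz,
$$\mathbb E\bar u\le-\frac{1-hq}4+\sqrt{\frac{hq}\kappa}\le-\frac18.\tag{12}$$
By Lemma A.4, $\mathbb E|u_t-\bar u_t|\to0$ as $\eta,\mu\to0$, uniformly in $t\ge h$. Therefore $\mathbb E(w_{T+h}-w_h)\ge\eta T(1/8-o(1))$.

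Let $\Phi(w)=\int_0^wf'^2$. Then $\Phi(w)=Mw+O(1)$ and $\Phi''$ is bounded. Since $|u_t|\le b^{-1/2}$,
$$\Phi(w_{t+1})-\Phi(w_t)\le\eta\,G_{t-h+1}^2|u_t|+O(\eta^2).$$
Sum over $h\le t<T+h$, take expectations using (10), and divide by $\eta T$:
$$\frac M8-o(1)\le\kappa^{-1/2}\,\mathbb E\Big[\frac1T\sum_{k=1}^TG_k^2\Big].$$
Since $M\ge c\bar G\sqrt{\lambda/h}$, the claim follows. ∎

### B.2 Proof of Theorem 5.1(b)

*The noise.* Let $\rho_0=\sigma^2/\lambda$ and $y=(\rho_0h)^{1/(2h+1)}-1$. For a constant $c_1\le1/16$ chosen below, set
$$G^2=c_1\lambda y,\qquad P_0=(1+8c_1y)^{-1}.$$
For $0<\delta\le\min\{G,\sigma\}$, put $\gamma=(G+P_0\delta)/(1-P_0)$ and $A^2=\sigma^2/(2(1-P_0))$. Define
$$g=\begin{cases}-\delta\,\mathbf e_1&\text{with probability }P_0,\\ \gamma\,\mathbf e_1\pm A\,\mathbf e_J&\text{otherwise,}\end{cases}$$
where the sign is uniform and $J$ is independent and uniform on $\{2,\dots,\lceil\rho_0\rceil+1\}$. Then $\mathbb Eg=G\mathbf e_1$ and the covariance is diagonal. Its first entry is $P_0(G+\delta)^2/(1-P_0)\le\lambda/2$. The other entries are at most $\lambda/2$ and sum to $\sigma^2/2$. So Assumption 4.2 holds.

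*The drift points uphill.* Let $\epsilon\le\delta^2$, and let $N$ count the batches of the second type in a window. By (11), the event $N=0$ contributes at most $-P_0^h/4$ to $\mathbb E\bar u_1$.

On $N\ge1$, let $\delta\to0$ along any sequence with $\epsilon\le\delta^2$. By bounded convergence, $\epsilon$ and the batches of the first type drop out. The remaining first coordinates are a common multiple of independent copies of $Y_\alpha$, with $0<\alpha\le G/((1-P_0)A)$. The integral representation of Section A.2, Lemma A.1, (2), and (4) with $X_l=\Upsilon_l$ and $\tau_0=0$ show that each remaining index $i$ contributes at most $Ca_i\alpha/\sqrt{bN}$.

Given $N$, the weights $a_i$ of these indices have expected sum $N/h$. The limiting contribution of $N\ge1$ is therefore at most
$$C\alpha\,\mathbb E\sqrt{N/h}\le C\alpha\sqrt{1-P_0}\le C_2G/\sigma,$$
where $C_2$ depends only on $\kappa$.

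With $z=y/(1+y)$, we have $(1+8c_1y)/(1+y)\le1-z/2\le e^{-z/2}$. Hence
$$\frac{G^2}{\sigma^2P_0^{2h}}\le\frac{c_1y(1+y)^{2h}e^{-hz}}{\rho_0}=c_1hz\,e^{-hz}\le c_1.$$
Choose $c_1$ with $C_2\sqrt{c_1}\le1/8$. For a sufficiently small fixed $\delta$, we then have $\mathbb E\bar u_1<0$ for all $\epsilon\le\delta^2$.

*The iterates escape.* Let $\varphi$ be smooth and convex, constant on a left half-line, with $\varphi(x)=x$ for $x\ge0$ and $G\varphi''\le L$. Take
$$\mathcal L(w,g)=G\varphi(\langle\mathbf e_1,w\rangle)+\langle g-G\mathbf e_1,w\rangle .$$
Assumption 4.1 holds with $H=L\mathbf e_1\mathbf e_1^\top$.

First run AdaMeZO on the linear losses $\langle g,w\rangle$ from a point $w_{\rm init}$. The sequence $(u_t)$ is bounded, stationary and $(h-1)$-dependent, and it does not depend on $\eta$, $\mu$ or $w_{\rm init}$. By the strong law of large numbers and $|z_{t,1}|/t\to0$,
$$\frac{w_{t,1}-w_{{\rm init},1}}{\eta}-\frac\mu\eta|z_{t,1}|\to+\infty\quad\text{almost surely.}$$
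The infimum of this quantity over all steps, including the warm-up, is thus finite. If $w_{{\rm init},1}$ is large enough, then with probability at least $1/2$ every query has a nonnegative first coordinate. One threshold suffices for all $\mu\le\eta\le1$.

On that event the two runs coincide, so $G_t=G$ for all $t$. Finally, $\rho\le2\rho_0$ and $\rho_0h\ge2$ imply $\mathsf F\le3\lambda y$, and hence $G^2\ge c_1\mathsf F/3$. ∎

### B.3 Proof of Proposition 5.2

Take $\gamma$ and independent copies $\xi_1,\dots,\xi_d$ of $\xi$ from Section B.1. With $\varphi$ as in Section B.2, set
$$\mathcal L(w,\xi)=\sum_{j=1}^d\gamma\,\varphi(\langle\mathbf e_j,w\rangle)+\langle\xi,w\rangle .$$
The noise covariance is at most $\lambda I$. In the positive orthant, each coordinate of the batch gradient equals $-\gamma$ with probability $1-q$. For $\epsilon\le\gamma^2$, a full window of such values gives an update of at most $-1/\sqrt2$ in that coordinate. Inequality (10) uses only exchangeability, so (12) holds in every coordinate.

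By the strong-law argument of Section B.2, a run started far enough inside the orthant stays there with probability at least $1/2$. On that event, $G_t^2=d\gamma^2\ge c\,d\lambda/h$ for all $t$. ∎
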